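# The price of energy parametrisation in discrete diffusion: RNE conversions and cryptographic lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models usually predict probability ratios between neighbouring strings with an unconstrained network. Density estimation and inference-time control are simpler when these ratios come from one scalar energy. We ask what this restriction costs when both models may be arbitrary polynomial-size circuits. We treat any noise that resamples each of $d$ tokens from a fixed distribution on a fixed alphabet, including masked and uniform noise.

First, averaging the Radon–Nikodym Estimator (RNE) turns any ratio model with excess score entropy $\Delta$ into a polynomial-size energy. Its reverse chain is within $O(\sqrt\Delta)$ of the true one in total variation, up to any inverse-polynomial error and with no dimension factor.

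Second, if one-way functions secure against circuits exist, no conversion preserves the training loss. For every such noise and every constant $k$, there are binary data on which a ratio model has excess loss at most $d^{-k}$, while every polynomial-size energy has excess loss $\Omega(d)$. The gap can be widened to $\exp(-d^{\Omega(1)})$ against $d^{0.99}$.

Third, for masked noise, normalising the energy with a softmax lowers the worst-case price to a factor $\tilde O(d)$. Under the same assumption, this exponent is optimal.

## 1 Introduction and Background

Discrete diffusion models generate strings by reversing a continuous-time Markov chain (Campbell et al., 2022; Lou et al., 2024; Shi et al., 2024). Fix a finite alphabet $\mathcal A$ containing two symbols $+,-$, and a distribution $\nu$ on $\mathcal A$. The noising chain $Y_t\in\mathcal A^d$ starts from the data law $p$ and replaces each token, at rate one, by a fresh draw from $\nu$. *Uniform* noise has uniform $\nu$. *Masked* noise has $\nu=\delta_{\mathsf M}$, where $\mathsf M\notin\{+,-\}$ never occurs in the data.

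Write $p_t$ for the law of $Y_t$, $\theta=e^{-t}$, and $x^{i\to y}$ for $x$ with token $i$ set to $y$. The rate of the move $x\to z$ is $Q(x,z)=\nu(z_i)$ if the strings differ only at position $i$. We set $Q=0$ otherwise, including on the diagonal. The time-reversal jumps from $z$ to $x$ at rate $Q(x,z)r^*_t(z,x)$, where

$$r^*_t(z,x)=\frac{p_t(x)}{p_t(z)}\le L_t:=\frac1{(1-\theta)\nu_{\min}}\tag{1}$$

and $\nu_{\min}$ is the smallest positive value of $\nu$. The bound holds because $p_t(z_i\mid z_{-i})\ge(1-\theta)\nu(z_i)$.

We use the time horizon $[t_0,T]=[1/d,d]$. Let $\pi_t$ be the law of the noising chain started from the uniform distribution on $\mathcal A^d$. A *ratio model* starts from $\pi_T$ and runs backward with positive ratios $r_t$ in place of $r_t^*$. Denote its path measure by $\mathbb P^r$ and the true one by $\mathbb P$. With $D(a\|b)=b-a+a\log(a/b)$, its excess score entropy is

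$$\Delta(r)=\mathrm{KL}(\mathbb P\|\mathbb P^r)=\mathrm{KL}(p_T\|\pi_T)+\int_{t_0}^T\mathcal E_t(r)\,dt,\qquad \mathcal E_t(r)=\sum_{x,z}p_t(z)Q(x,z)D(r^*_t\|r_t).\tag{2}$$

This is the expected negative ELBO minus the entropy of $p_{t_0}$, in nats per string.

Ratios suffice for generation, but many applications also need the marginals. He et al. (2025) recover them with RNE. They also use RNE to regularise energy-based training, and observe that the framework extends to Markov chains. Energy parametrisations of discrete models appear in Sun et al. (2023), Liu et al. (2024) and OuYang et al. (2026).

The true ratios always come from the energy $\log p_t$, so the restriction looks harmless. For continuous data, the empirical evidence is mixed (Salimans & Ho, 2021; Chao et al., 2023; Thornton et al., 2025), and the observed gaps are attributed to architecture or training. This leads to our question: *whenever a small discrete diffusion model fits the data, is there a small energy that fits them as well?*

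**Our contributions.** The answer depends on how fit is measured.

- **Densities and sampling.** An averaged RNE gives an energy with accurate values and an accurate sampler, with no dimension factor in either bound. This needs no assumption on the data (Theorem 2.3).
- **Score entropy.** Assuming one-way functions, every polynomial-size energy can lose a constant number of nats *per token* on data that a ratio model fits to any prescribed inverse-polynomial *total* error. This holds for every $\nu$ (Theorem 3.1). No architecture or regulariser avoids it.
- **Local normalisation.** For masked noise, a softmax over energies costs a factor $\tilde O(d)$. Assuming one-way functions, it can cost $d^{1-\alpha}$ for every $\alpha>0$ (Theorems 2.3 and 3.2).
- **Perfect models.** Under the same assumption, requiring an efficient model to be an exact time-reversal can cost $\Omega(d)$ nats of true log-likelihood (Corollary 3.3).

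## 2 Methods

We call a family $U_t:\mathcal A^d\to\mathbb R$ an *energy*, with the sign convention $U_t\approx\log p_t$. There are three natural ways to obtain ratios from it. For a move $x\to z$ at position $i$, they are

$$\begin{aligned}
&\textbf{exact:}&& r^U_t(z,x)=e^{U_t(x)-U_t(z)},\\
&\textbf{clipped:}&& r^{U,\mathrm{clip}}_t=\max\{\zeta,\min\{r^U_t,L_t\}\}\quad\text{for a floor }\zeta>0,\\
&\textbf{softmax (masked noise):}&& r^{U,\mathrm{soft}}_t(z,x)=\frac{\theta}{1-\theta}\,\frac{e^{U_t(x)}}{\sum_{y\ne\mathsf M}e^{U_t(z^{i\to y})}}.
\end{aligned}$$

For the softmax, Eq. (2) is the usual excess cross-entropy of masked diffusion.

A model has *size* $S$ if, for each $t$, a Boolean circuit with $S$ gates outputs $U_t$ (or $\log r_t$) as a fixed-point number. The circuit may depend measurably on $t$. This covers any architecture evaluated with polynomially many bits. Our lower bounds only require the circuit to output $U_t$ within $\pm1$. Constants $c,C$ depend only on $(\mathcal A,\nu)$ unless stated otherwise.

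### 2.1 RNE for Building an Energy

For a ratio model $r$, the Markov-chain RNE of He et al. (2025) along a noising path is

$$\log R(Y_{[t,T]})=\sum_{\text{jumps }x\to z\text{ at }s}\log r_s(z,x)+\int_t^T\Big[\sum_zQ(Y_s,z)-\sum_xQ(x,Y_s)r_s(Y_s,x)\Big]ds .$$

For a perfect model, $\pi_T(Y_T)R$ depends only on $Y_t$. For an imperfect model it depends on the whole path, so we average.

> **Definition 2.1.** The *RNE energy* of $r$ is $V_t(x)=\mathbb E[\log\pi_T(Y_T)+\log R(Y_{[t,T]})]$, where the noising chain starts from $x$ at time $t$.

This is the familiar ELBO, viewed as a function of state and time. Its increments are controlled by an identity that does not involve the data.

> **Proposition 2.2.** If $\log r$ is bounded, then
> $$1-\sum_xe^{V_t(x)}=\int_t^T\sum_{x,z}e^{V_s(z)}Q(x,z)\,D(r^V_s\|r_s)\,ds.\tag{3}$$
> For any data law, both Eq. (3) and $\mathbb E_{p_t}[\log p_t-V_t]$ are at most $\Delta(r)$.

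Thus the mass missing from $e^{V_t}$ measures the disagreement between the model and its own energy.

> **Theorem 2.3 (conversion).** Let $p$ be any data law, let $r$ be a ratio model of size $S$ with $\Delta=\Delta(r)$, and let $\xi\in(0,1/2)$. There are an energy $U$ of size $\mathrm{poly}(S,d,1/\xi)$ and a floor $\zeta$ such that:
>
> (a) $\mathbb E_{p_t}|U_t-\log p_t|\le3\Delta+\sqrt{3\Delta}+\xi$ for every $t$;
>
> (b) $\mathrm{TV}(\mathbb P,\mathbb P^{r^U})\le C\sqrt\Delta+\xi$, with an absolute constant $C$;
>
> (c) $\Delta(r^{U,\mathrm{clip}})\le Cd\log^2(d/\xi)\,\Delta+\xi$;
>
> (d) for masked noise, $\Delta(r^{U,\mathrm{soft}})\le Cd\log(d/\xi)\,\Delta+\xi$.

Up to a constant and the error $\xi$, part (b) is the guarantee that Pinsker's inequality gives for $r$ itself. The list contains no bound on $\Delta(r^U)$. We now construct the data that rule out such a bound.

### 2.2 A Staircase That Looks Closed

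Our lower bounds use one assumption.

**Assumption (OWF).** There is a one-way function secure against polynomial-size circuits.

By Håstad et al. (1999), this gives polynomial-time pseudorandom generators of any polynomial stretch. That is, no polynomial-size circuit distinguishes $G(K)$, for a uniform key $K\in\{0,1\}^n$, from a uniform string with non-negligible advantage.

The data consist of a key block, which displays $K$ with strength $a$, and a signal block, which displays $G(K)$ with strength $\rho$. Consider the route

$$(a,\rho):\quad(0,0)\longrightarrow(1,0)\longrightarrow(1,1)\longrightarrow(0,1).$$

The first two sides are typical under the data, and the log-density rises substantially along them. An accurate energy must rise with it. The third side is rare, so a ratio model can afford to be wrong there. However, this side changes few tokens, and a steep descent along it would create an enormous reverse rate. The energy must therefore still be high at $(0,1)$. But without the key, an efficient energy cannot tell $(0,1)$ from $(0,0)$.

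**Parameters.** Fix $\beta\in(0,1/20]$, take $\eta=\eta(d)\in(0,1/2]$, and set

$$n=\lfloor d^\beta\rfloor,\quad j=\Big\lceil\frac{\log(d/\eta)}{\log n}\Big\rceil,\quad m=\Big\lfloor\frac d{2j}\Big\rfloor,\quad \ell=\Big\lfloor\frac d{2n}\Big\rfloor,\quad N=n\ell .$$

We require $j\le n$ and take $d$ large. We also choose a symbol $v$ with $\nu(v)>0$ and an intensity $\kappa$:

- **Case I:** $\nu(\{+,-\})>0$. Name the signs so that $\nu(-)>0$. Set $v=-$ and $\kappa=n^2/\sqrt\ell$.
- **Case II:** $\nu(\{+,-\})=0$. Take any $v$ in the support of $\nu$, and set $\kappa=n^3/\ell$.

In both cases $j\ge20$, $m\ge d^{0.95}/3$, $\kappa\le1/4$ and $N\kappa\le d^{5/8}$.

> **Definition 2.4 (staircase data).** Draw $K$ uniformly and let $\sigma=G(K)\in\{\pm\}^m$. Independently draw $(a,\rho)$ as follows, with $\lambda$ uniform on $[0,1]$:
>
> - with probability $(1-\eta)/4$ each, it is $(0,0)$, $(\lambda,0)$, $(1,\lambda)$ or $(1,1)$;
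> - with probability $\eta$, it is $(\lambda,1)$.
>
> Using independent uniform variables $u_i,u_g\in[0,1]$, form $X\in\{\pm\}^d$.
>
> - The **key block** has $n$ groups of $\ell$ tokens. Token $i$ of group $b$ is $+$ exactly when $u_i\le\kappa(1+aK_b)$.
> - The **signal block** has $m$ groups of $j$ tokens. In group $g$, the last $j-1$ tokens are independent uniform signs. The first is chosen so that the product of the group is $\sigma_g$ if $u_g\le\frac12+\frac\rho4$, and $-\sigma_g$ otherwise.
>
> Leftover tokens are independent uniform signs, counted in the signal block.

The parities keep the signal hidden until the noise is low enough for the key to be read. Hence these data are easy for ratio models.

> **Proposition 2.5.** The staircase data admit a ratio model of size $\mathrm{poly}(d)$ with $\Delta(r)\le Cd\,\eta\log^2(d/\eta)$.

## 3 Lower Bounds for Energy Parametrisation

In the next two theorems, part (ii) holds for every polynomial size bound once $d$ is sufficiently large. The constant $c$ does not depend on that polynomial.

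> **Theorem 3.1 (exact energies).** Assume OWF and fix any $(\mathcal A,\nu)$. For every $k=k(d)\in[1,d^{1/25}]$, there are data laws $p$ on $\{\pm\}^d$ such that, for large $d$:
>
> (i) some polynomial-size ratio model has $\Delta(r)\le d^{-k}$;
>
> (ii) every polynomial-size energy has $\Delta(r^U)\ge c\,d/k^3$.
>
> Part (ii) still holds if each term $D(r^*_t\|r^U_t)$ in Eq. (2) is capped at $d^{k+5}$.

For constant $k$, the excess loss per token is constant. The capped statement shows that it is not carried by exponentially rare events. Taking $k=d^{0.003}$ gives the wider gap stated in the abstract.

For constant $k$, Theorem 2.3(b) provides a polynomial-size energy that samples these same data with error $O(d^{-k/2})$. Good energy-based samplers therefore exist here, although score entropy certifies none of them.

> **Theorem 3.2 (softmax energies).** Assume OWF and use masked noise. Fix $\alpha\in(0,1)$ and $k\ge1$. For every $\epsilon=\epsilon(d)\in[d^{-k},d^\alpha]$, there are data laws on $\{\pm\}^d$ such that, for large $d$:
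>
> (i) some polynomial-size ratio model has $\Delta(r)\le\epsilon$;
>
> (ii) every polynomial-size energy has $\Delta(r^{U,\mathrm{soft}})\ge c\,\epsilon\,d^{1-\alpha}$, where $c$ also depends on $\alpha$ and $k$.

The exponent of $d$ in Theorem 2.3(d) is therefore optimal under OWF.

The annealing and product weights of He et al. (2025) assume a *perfect* model, meaning the exact time-reversal of the noising of some law $q$. Every perfect model is an energy model, which has the following consequence.

> **Corollary 3.3 (perfect models).** Assume OWF and let $p$ be as in Theorem 3.1. Let $q$ be a law whose noised marginals $q_t$ are everywhere positive, and whose log-ratios along noising moves are computable within $1/d$ by polynomial-size circuits. Then $\mathrm{KL}(p\|q)\ge c\,d/k^3$ for large $d$.

All proofs are in Appendix C.

## 4 Conclusion

RNE turns any accurate discrete diffusion model into an energy with accurate values and an accurate sampler. If one-way functions exist, neither RNE nor any other method can always do so at polynomial size while keeping the score entropy of the exact ratios small. Clipping the ratios, or normalising them under masked noise, restores a polynomial relation between the losses.

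## References

- Barron (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.*
- Campbell et al. (2022). A continuous time framework for discrete denoising models. *NeurIPS.*
- Chao, Sun, Cheng & Lee (2023). On investigating the conservative property of score-based generative models. *ICML.*
- Chewi, Kalavasis, Mehrotra & Montasser (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Degwekar, Nakkiran & Vaikuntanathan (2019). Computational limitations in robust classification and win-win results. *COLT.*
- Gupta, Jalal, Parulekar, Price & Xun (2024). Diffusion posterior sampling is computationally intractable. *ICML.*
- Håstad, Impagliazzo, Levin & Luby (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*
- He, Hernández-Lobato, Du & Vargas (2025). RNE: plug-and-play diffusion inference-time control and energy-based training. arXiv:2506.05668.
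- Huang, Lim & Courville (2021). A variational perspective on diffusion-based generative models and score matching. *NeurIPS.*
- Kabanov, Liptser & Shiryaev (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Relat. Fields.*
- Liu, Ramadge & Adams (2024). Generative marginalization models. *ICML.*
- Lou, Meng & Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML.*
- Montanari & Vu (2025). Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
- OuYang, Grenioux & Hernández-Lobato (2026). A diffusive classification loss for learning energy-based generative models. arXiv:2601.21025.
- Salimans & Ho (2021). Should EBMs model the energy or the score? *ICLR EBM Workshop.*
- Saremi (2019). On approximating ∇f with neural networks. arXiv preprint.
- Shi, Han, Wang, Doucet & Titsias (2024). Simplified and generalized masked diffusion for discrete data. *NeurIPS.*
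- Song (2024). Cryptographic hardness of score estimation. arXiv:2404.03272.
- Sun, Yu, Dai, Schuurmans & Dai (2023). Score-based continuous-time discrete diffusion models. *ICLR.*
- Thornton et al. (2025). Composition and control with distilled energy diffusion models and sequential Monte Carlo. *AISTATS.*

# Appendix

## A Limitations

1. The lower bounds assume OWF and use artificial data. We run no experiments and make no claim about the gap on natural text.
2. Except for Corollary 3.3, the lower bounds concern the variational loss, not the likelihood of the sampler's output.
3. The conversion has polynomial size, but we do not claim that it is practical.
4. We do not know whether the factor in Theorem 2.3(c) is tight. The good model in Proposition 2.5 is itself a clipped energy, so our construction cannot decide this.

## B Connection to Other Approaches

**From scores to densities.** Definition 2.1 is the variational bound of Huang et al. (2021) and Campbell et al. (2022). For Gaussian noise, Chewi et al. (2025) show that accurate scores give accurate density estimates. Theorem 2.3(a) is the discrete counterpart of that idea. Parts (b)–(d) concern the increments of the estimate and the chain that they drive.

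**Energies and scores.** Saremi (2019) studies the weight constraints that make a feedforward network a gradient field. Thornton et al. (2025) distil scores into energies by projection. Our lower bounds apply to all polynomial-size circuits and allow any dependence on the data.

**Computational hardness.** Song (2024) and Montanari & Vu (2025) give settings in which estimating or computing the score is hard. Our data have easy ratios. We borrow from Gupta et al. (2024) the idea of revealing a seed at high noise and a function of that seed only at low noise. Hardness that appears after a small change to the input is also used in robust classification (Degwekar et al., 2019). To our knowledge, the staircase argument is new.

## C Proofs

### C.1 Preliminaries

Let $\phi(s)=e^s-1-s$ and $\psi(s)=\min\{s^2,|s|\}$. We use the elementary inequalities

$$(\sqrt a-\sqrt b)^2\le D(a\|b)\le C\big(1+\log_+\tfrac ab\big)(\sqrt a-\sqrt b)^2,\tag{4}$$

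$$\phi(s)\ge\psi(s)/3,\qquad |s|\le\psi(s)+\sqrt{\psi(s)}.\tag{5}$$

Convexity of KL gives $\mathrm{KL}(p_t\|\pi_t)\le de^{-t}\log|\mathcal A|$.

**Lemma C.1.** Let $w\ge0$ be a function on $\mathcal A^d$, and let $0<\zeta\le1/2$. Put $\bar r=\min\{w(x)/w(z),L_t\}$, with $\bar r=L_t$ if $w(z)=0$, and put $r=\max\{\bar r,\zeta\}$. Then

$$\mathcal E_t(r)\le Cd\log(L_t/\zeta)\Big(L_t\sum_x\big(\sqrt{w(x)}-\sqrt{p_t(x)}\big)^2+\zeta\Big).$$

*Proof.* Let $e=|\sqrt w-\sqrt{p_t}|$. If $w(z)\bar r=w(x)$, then

$$\sqrt{p_t(z)}\,(\sqrt{\bar r}-\sqrt{r^*})=\sqrt{\bar r}\big(\sqrt{p_t(z)}-\sqrt{w(z)}\big)+\sqrt{w(x)}-\sqrt{p_t(x)}.$$

Otherwise $\bar r=L_t\ge r^*$ and $w(z)\bar r\le w(x)$, so the left side is nonnegative and at most the right side. In both cases its absolute value is at most $\sqrt{L_t}\,e(z)+e(x)$.

The floor changes $\sqrt{\bar r}$ by at most $\sqrt\zeta$. Apply Eq. (4) and sum, noting that all row and column sums of $Q$ are at most $d|\mathcal A|$. ∎

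### C.2 Proof of Proposition 2.2

Replacing the jump sum in $\log R$ by its compensator gives

$$V_t(x)=\mathbb E\Big[\log\pi_T(Y_T)+\int_t^Tf_s(Y_s)\,ds\ \Big|\ Y_t=x\Big],\tag{6}$$

where $f_s(x)=\sum_zQ(x,z)(1+\log r_s(z,x))-\sum_{x'}Q(x',x)r_s(x,x')$. Hence, for almost every $t$,

$$\partial_tV_t(x)=\sum_zQ(x,z)\big(V_t(x)-V_t(z)\big)-f_t(x).$$

Multiply by $w_t(x)=e^{V_t(x)}$, sum over $x$, and relabel the last term:

$$\frac d{dt}\sum_xw_t(x)=\sum_{x,z}Q(x,z)\Big[w_t(x)\Big(\log\frac{r^V_t}{r_t}-1\Big)+w_t(z)r_t\Big]=\sum_{x,z}w_t(z)Q(x,z)D(r^V_t\|r_t).$$

Since $w_T=\pi_T$, integration gives Eq. (3).

Now put $A_t=\log\big[p_t(Y_t)/(\pi_T(Y_T)R(Y_{[t,T]}))\big]$. This is the log-likelihood ratio of $\mathbb P$ to $\mathbb P^r$ on $[t,T]$. The function $g_t=\log p_t-V_t$ satisfies $g_t(Y_t)=\mathbb E[A_t\mid Y_t]$. Thus $\mathbb Eg_t\le\Delta(r)$ by data processing. Finally, $\sum_xw_t(x)\ge\mathbb Ee^{-g_t}\ge1-\Delta(r)$. ∎

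### C.3 Proof of Theorem 2.3

Let $\zeta=(\xi/d)^{C_0}$ for a sufficiently large constant $C_0$. All errors involving $\zeta$ below are then absorbed into $\xi$.

**Preprocessing.** Clip $r_t$ to $[\zeta,L_t]$. This adds at most $C\zeta d^2$ to the loss, because $D(a\|b)$ decreases as $b$ moves towards $a$, and $D(a\|\zeta)\le\zeta$ for $a\le\zeta$.

For $t\ge T_1=\log(d/\zeta)$, replace $r_t$ by the ratios of $\pi_t$. At those times RNE is exact for $\pi_t$, so $V_t=\log\pi_t$ and $\mathbb Eg_t\le Cde^{-t}$. The modified model, still called $r$, has loss $\Delta'\le\Delta+C\zeta d^2$. Consequently,

$$\int_{t_0}^TL_t\,\mathbb Eg_t\,dt\le C\log(d/\xi)\,\Delta'+C\zeta.\tag{7}$$

**Size.** Sample $s$ uniformly from $[t,T]$ in Eq. (6), together with the resampled positions and their new values. This gives an unbiased estimate of $V_t(x)$ that is bounded by $\mathrm{poly}(d,\log(1/\zeta))$ and uses $O(d)$ evaluations of $r_s$.

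Apply Hoeffding's inequality and a union bound over the $|\mathcal A|^d$ strings. Some fixed list of $\mathrm{poly}(d,1/\zeta)$ samples then estimates $V_t$ within $\zeta/3$ everywhere. Since $|\partial_tV|$ is polynomially bounded, it suffices to do this on a polynomial grid of times. After rounding, we obtain an energy of the stated size with $\sup_{t,x}|U_t(x)-V_t(x)|\le\zeta$.

**Part (a).** By Eq. (3), $\sum w_t\le1$. Hence $\mathbb E\phi(-g_t)\le\mathbb Eg_t\le\Delta'$. Apply Eq. (5).

**Part (b).** We first bound the probability of reaching a state with $g_t>3$, using a maximal inequality of the type in Barron (1985).

As $t$ decreases, $e^{-A_t}$ is a nonnegative $\mathbb P$-supermartingale. Let $A^*=\sup_tA_t$. By optional stopping, once $A_t$ has passed a level $\lambda$, the conditional probability that $A_{t_0}\le\lambda-1$ is at most $1/e$. Therefore $\mathbb P(A^*>\lambda)\le2\,\mathbb P(A_{t_0}>\lambda-1)$. Integrating over $\lambda\ge2$ gives

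$$\mathbb E(A^*-2)_+\le2\,\mathbb E(A_{t_0}-1)_+\le2\,\mathbb E\phi(-A_{t_0})\le2\Delta'.$$

By the Markov property,

$$g_t(Y_t)=\mathbb E[A_t\mid Y_{[t_0,t]}]\le2+\mathbb E[(A^*-2)_+\mid Y_{[t_0,t]}].$$

Doob's inequality, now in forward time, yields

$$\mathbb P\big(\sup_tg_t(Y_t)>3\big)\le2\Delta'.\tag{8}$$

Call $(t,z)$ *good* if $p_t(z)\le e^3w_t(z)$. Let $\mathbb P'$ start from $p_T$ and use $r^U$ at good states and $r^*$ elsewhere. We use the following case of the bound of Kabanov et al. (1986). If two finite-state jump processes have the same initial law and bounded rates $\Lambda,\Lambda'$, their path measures satisfy

$$\mathrm{TV}^2\le C\,\mathbb E\int\sum_x\big(\sqrt{\Lambda_t(Y_t,x)}-\sqrt{\Lambda_t'(Y_t,x)}\big)^2dt .$$

Here the expectation is under the first process and $C$ is absolute.

Since $|U-V|\le\zeta$, Eq. (4) gives

$$(\sqrt{r^*}-\sqrt{r^U})^2\le C\big[D(r^*\|r)+D(r^V\|r)+\zeta^2r\big].$$

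Integrate over good states, using Eq. (2) for the first term and Proposition 2.2 for the second. We obtain $\mathrm{TV}(\mathbb P,\mathbb P')^2\le C\Delta'+\mathrm{poly}(d)\zeta^2$.

The chain $\mathbb P'$ can be coupled with the $r^U$ chain started from $p_T$ until it leaves the good set. By Eq. (8), it leaves with probability at most $2\Delta'+\mathrm{TV}(\mathbb P,\mathbb P')$. Changing the initial law to $\pi_T$ costs at most $\sqrt{\Delta'/2}$. Since TV is at most one, (b) follows.

**Part (c).** By Eq. (4),

$$\sum_x(\sqrt{w_t}-\sqrt{p_t})^2\le\mathbb Eg_t-1+\sum_xw_t\le\mathbb Eg_t .$$

With $e^{U_t}$ in place of $w_t$, the bound becomes $2\mathbb Eg_t+C\zeta^2$. Apply Lemma C.1 and Eq. (7). The prior term in Eq. (2) is at most $\Delta$.

**Part (d).** For each $i$, partition the strings into cells $B$. Strings masked at $i$ are singletons, and the other cells have the form $\{x^{i\to y}:y\ne\mathsf M\}$. The contribution of position $i$ to $\mathcal E_t(r^{V,\mathrm{soft}})$ is

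$$\mathbb E_{p_t}\log\frac{p_t(x)/p_t(B)}{w_t(x)/w_t(B)}=\mathbb Eg_t-\sum_Bp_t(B)\log\frac{p_t(B)}{w_t(B)}\le\mathbb Eg_t,$$

because $w_t$ has mass at most one. Replacing $V$ by $U$ adds at most $2\zeta$. Sum over $i$ and use Eq. (7). ∎

### C.4 Proof of Proposition 2.5

When $a=1$, each noisy token in key group $b$ equals $+$ with probability $(1-\theta)\nu(+)+\theta\kappa(1+K_b)$. Define $\hat K_b$ by thresholding the number of $+$ tokens halfway between its two possible means.

For $\theta\ge1/n$, the error probability for one bit is at most $e^{-n^2/16}$. In Case I this is Hoeffding's inequality, since $\ell\theta^2\kappa^2\ge n^2$. In Case II it is the multiplicative Chernoff bound, since $\ell\theta\kappa\ge n^2$. Moreover, $ne^{-n^2/16}\le\eta$, because $j\le n$ implies $\eta\ge n^{-n}$.

Define $\hat p_t$ like $p_t$, but draw the noisy key block first and then use $G(\hat K)$ in the signal block. Given $(a,\rho)$, the probability of a string is a product of two factors:

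- the key-block marginal, which factorises over key groups;
- the signal-block probability given $G(\hat K)$, which factorises over signal groups.

These are explicit polynomials in $a$ and $\rho$ of degree at most $d$. Integrating them computes $\hat p_t(x)$ to polynomially many digits in polynomial size.

If $\rho=0$, the signal block does not depend on $\sigma$. If $\rho>0$, then $a=1$ except on an event of probability $\eta$. Thus $\mathrm{TV}(p_t,\hat p_t)\le2\eta$ for $t\le\log n$.

A signal group with any resampled token has a law that does not depend on $\sigma$. So $\mathrm{TV}(p_t,\hat p_t)\le me^{-jt}$ at all times, and $\int_{\log n}^\infty me^{-jt}dt\le\eta$.

Apply Lemma C.1 with $w=\hat p_t$ and $\zeta=\eta/d$, using $\sum(\sqrt{\hat p_t}-\sqrt{p_t})^2\le2\,\mathrm{TV}$. Since $\int_{t_0}^{\log n}L_t\,dt\le C\log d$, integration gives the claim. The prior term and rounding of the log-ratios to $d$ binary digits add at most $\mathrm{poly}(d)2^{-d}\le\eta$. ∎

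### C.5 Two Lemmas on the Staircase

Fix $t\in[1/j,2/j]$. Then $\theta\ge1/2$, $\theta^j\ge e^{-2}$ and $L_t\le Cj$.

Build the noisy strings $x(a,\rho)$ for all $(a,\rho)$ at once, from the same key, uniform variables, signs and noise. Write $x^0=x(0,0)$ and $x^1=x(1,1)$. The law $\mu$ of $x^0$ is a product measure, and $\mu\le8p_t$.

A *pivot* is a key token or the first token of a signal group. Set $\omega_i=\kappa$ for key pivots and $\omega_i=1/4$ for signal pivots. Given $(K,a,\rho)$ and all other tokens, a clean pivot takes each sign with probability at least $\omega_i$. Hence

$$p_t(x_i=\pm\mid x_{-i})\ge\theta\omega_i.\tag{9}$$

Along each of the sides $(\lambda,0)$, $(1,\lambda)$ and $(\lambda,1)$, the string changes by sign flips of single pivots. Almost surely these occur at distinct values of $\lambda$.

**Lemma C.2 (flips).** Consider a side of probability $q$ in Definition 2.4. For nonnegative functions $F_i$,

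$$\mathbb E\sum_{\text{flips }(i,\lambda)}F_i(x(\lambda)_{-i})\le\sum_i\omega_i\int_0^1\mathbb EF_i(x(\lambda)_{-i})\,d\lambda\le\frac1q\sum_i\omega_i\,\mathbb E_{p_t}F_i(x_{-i}),$$

where $i$ ranges over the pivots of the block that changes along that side.

*Proof.* A key pivot can flip only at $\lambda=u_i/\kappa-1$, and a signal pivot only at $\lambda=4u_g-2$. This value has density $\omega_i$ on $[0,1]$ and is independent of the process $x(\cdot)_{-i}$. That proves the first inequality. For uniform $\lambda$, the law of $x(\lambda)$ is at most $p_t/q$, which proves the second. ∎

**Lemma C.3 (height).** There are an absolute constant $c_0\in(0,1)$ and a number $\Lambda_0$ such that, with probability $1-o(1)$ uniformly in $t$,

$$\log p_t(x^0)\le\Lambda_0+c_0m,\qquad\log p_t(x^1)\ge\Lambda_0+9c_0m.$$

*Proof.* Let $\Lambda_0=\mathbb E\log\mu(x^0)$. The tokens of $x(0,1)$ are pairwise independent and have the same marginals as those of $x^0$. On a fixed alphabet, the log-probability of one token has bounded variance. By Chebyshev's inequality, $\log\mu(x^0)$ and $\log\mu(x(0,1))$ are both $\Lambda_0+o(m)$ in probability.

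The strings $x^1$ and $x(0,1)$ differ in at most $N\kappa\le d^{5/8}$ tokens in expectation. Each difference changes $\log\mu$ by $O(\log d)$. So $\log\mu(x^1)=\Lambda_0+o(m)$ in probability as well.

By Markov's inequality, $p_t(x^0)\le d\,\mu(x^0)$ with probability at least $1-1/d$. This gives the first bound.

For the second, let $P_K$ be the law of $x^1$ given $K$, so that $p_t\ge2^{-n-3}P_K$. In one signal group, consider the product of the tokens, reading symbols other than $\pm$ as zero. Its means under $P_K$ and $\mu$ differ by $\theta^j/2$. The two laws of the group are therefore at total variation at least $e^{-2}/4$. Their Hellinger affinity is then at most $e^{-10c_0}$, where $c_0=e^{-4}/320$.

Affinities multiply over independent blocks, so $\mathbb E\sqrt{\mu(x^1)/P_K(x^1)}\le e^{-10c_0m}$. By Markov's inequality, $P_K(x^1)\ge e^{10c_0m}\mu(x^1)$ except with probability $e^{-5c_0m}$. Since $n=o(m)$, the second bound follows. ∎

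Given an energy, write $U=U_t$ and $h=U-\log p_t$. Let $|s|_m=\min\{|s|,m\}$, which is subadditive, and define

$$\delta_i=h(x^{i\to+})-h(x^{i\to-}),\qquad W=\sum_{\text{pivots }i}\omega_i\,\mathbb E_{p_t}|\delta_i|_m .$$

Applying Lemma C.2 to the first two sides gives

$$\mathbb E|h(x^1)-h(x^0)|_m\le8W.\tag{10}$$

### C.6 Proof of Theorem 3.1

Take $\beta=1/20$ and $\eta=d^{-k-2}$. Then $j\le Ck\le n$ for large $d$, and Proposition 2.5 gives (i).

Let $H=d^{k+5}=d^3/\eta$, and let $\mathcal E$ denote $\mathcal E_t(r^U)$ with each $D$ capped at $H$. We show that, for a small constant $c_1$ and large $d$,

$$\mathcal E\ge c_1m^2/d\qquad\text{for all }t\in[1/j,2/j].\tag{11}$$

Integrating over this interval gives (ii). Suppose that Eq. (11) fails for infinitely many $d$, each time for some $t$ and some energy within a fixed polynomial size bound.

**Step 1: the energy rises along the first two sides.** Put $\gamma_i(x)=|h(x)-h(x^{i\to v})|_m$ and $\Gamma=\sum_{i=1}^d\mathbb E_{p_t}\gamma_i$. For $z=x^{i\to v}\ne x$ with $p_t(x)>0$, we have $D(r^*\|r^U)=r^*\phi(h(x)-h(z))$. Since $H/L_t\ge m$, Eq. (5) gives

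$$\mathcal E\ge\frac{\nu(v)}3\sum_i\mathbb E_{p_t}\psi(\gamma_i).$$

Hence $\Gamma\le C(\mathcal E+\sqrt{d\mathcal E})\le C\sqrt{c_1}\,m$. Also $|\delta_i|_m\le\gamma_i(x^{i\to+})+\gamma_i(x^{i\to-})$, so $W\le2\Gamma$ by Eq. (9).

Change $x^0$ into an independent copy, one token at a time. Every intermediate string has law $\mu\le8p_t$. A step from $x$ to $x'$ at position $i$ satisfies $|h(x)-h(x')|_m\le\gamma_i(x)+\gamma_i(x')$. Summing and then fixing the copy gives a number $h_0$ with $\mathbb E|h(x^0)-h_0|_m\le16\Gamma$. By Eq. (10), $\mathbb E|h(x^1)-h_0|_m\le32\Gamma$.

Set $\Lambda=\Lambda_0+h_0$. For small enough $c_1$, Markov's inequality and Lemma C.3 give

$$\Pr[U(x^0)\le\Lambda+2c_0m]\ge0.98,\qquad\Pr[U(x^1)\ge\Lambda+8c_0m]\ge0.98.\tag{12}$$

**Step 2: erasing the key barely lowers the energy.** Let $\mathcal B$ be the set of states $z$ for which $r^U(z,x)\ge4H$ for some $x$ with $Q(x,z)>0$. By Eqs. (1) and (4), such a move has $D\ge H$. Thus $\nu_{\min}H\,p_t(\mathcal B)\le\mathcal E\le d$, and

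$$p_t(\mathcal B)\le C\eta/d^2.$$

Decrease $a$ from $1$ to $0$. Define $\tilde x(a)$ like $x(a,1)$, except that each token that would flip from $+$ to $-$ is set to $v$. Every step of $\tilde x$ is a noising move. It therefore lowers $U$ by at most $\log(4H)$, unless it lands in $\mathcal B$.

Let $\tau$ be the supremum over $a$ of the total variation between the laws of $\tilde x(a)$ and $x(a,1)$.

- In Case I the strings coincide, so $\tau=0$.
- In Case II, condition on $K$. The key tokens are independent of each other and of the signal block. For each of them, mass at most $\kappa$ moves from $-$, which has probability at least $1/4$, to $v$, which has probability at least $1/L_t$. The KL divergence per token is thus at most $(4+L_t)\kappa^2$. Pinsker's inequality gives $\tau\le C\kappa\sqrt{Nj}$, so $N\kappa\tau\le Cn^{8.5}/\sqrt d=o(1)$.

The argument of Lemma C.2 applies to the steps of $\tilde x$. The expected number of steps landing in $\mathcal B$ is at most

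$$\kappa\sum_{\text{key }i}\int_0^1\Pr[\tilde x(a)^{i\to v}\in\mathcal B]\,da\le N\kappa\Big(\tau+\frac{L_t\,p_t(\mathcal B)}\eta\Big)=o(1).$$

Here we used that the third side has probability $\eta$, and that $p_t(x_i=v\mid x_{-i})\ge1/L_t$.

With probability $1-o(1)$ there are at most $d^{2/3}$ steps, and $d^{2/3}\log(4H)=o(m)$. Starting from Eq. (12), and finally replacing $\tilde x(0)$ by $x(0,1)$ at cost $\tau$, we obtain

$$\Pr[U(x(0,1))\ge\Lambda+7c_0m]\ge0.9.\tag{13}$$

**Step 3: the energy breaks the generator.** Given $\sigma\in\{\pm\}^m$, sample $x(0,1)$ using $\sigma$. This needs no key, because $a=0$. Accept if the computed value of $U$ exceeds $\Lambda+4c_0m$.

We hard-wire the rounded threshold and the sampling probabilities, with sampling error $o(1)$. The test is then a polynomial-size circuit.

If $\sigma=G(K)$, Eq. (13) shows that it accepts with probability at least $0.9-o(1)$. If $\sigma$ is uniform, then $x(0,1)$ has law $\mu$, and Eq. (12) shows that it accepts with probability at most $0.02+o(1)$. Since $d$ is polynomial in $n$, this contradicts the pseudorandomness of $G$. ∎

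### C.7 Proof of Theorem 3.2

Take $\beta=\alpha/20$ and $\eta=\epsilon\,d^{-1-\alpha/2}$. Proposition 2.5 gives (i). Constants below may depend on $\alpha$ and $k$. Now $j$ is bounded, $m\ge cd$, and we are in Case II with $\kappa\le Cd^{\alpha/5-1}$.

Write $\mathcal E=\mathcal E_t(r^{U,\mathrm{soft}})$. We show that

$$\mathcal E\ge c_1\min\{d,\ \eta d/\kappa\}\qquad\text{for all }t\in[1/j,2/j].\tag{14}$$

For large $d$, the minimum is at least $\epsilon d^{1-\alpha}$, so this proves (ii). Suppose, as before, that Eq. (14) fails for infinitely many $d$.

Let $P_\pm$ be the posterior probabilities of the clean token $X_i$ given the noisy tokens $x_{-i}$. Let $\mathcal K_i$ be the KL divergence from this posterior to the softmax prediction. Then $\mathcal E=\theta\sum_i\mathbb E_{p_t}\mathcal K_i$.

**The first two sides.** For a pivot $i$, restricting the softmax to $\pm$ gives

$$\mathcal K_i\ge F(\delta_i),\qquad F(\delta)=\log(P_-+P_+e^\delta)-P_+\delta .$$

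We have $F(0)=F'(0)=0$, $F''(\delta)\ge P_+P_-e^{-|\delta|}$ and $P_+P_-\ge\omega_i/2$. Hence $\mathcal K_i\ge\omega_i\psi(\delta_i)/6$. By Eq. (5),

$$W\le C(\mathcal E+\sqrt{d\mathcal E})\le C\sqrt{c_1}\,m.$$

For small $c_1$, Eq. (10) and Lemma C.3 give $U(x^1)-U(x^0)\ge7c_0m$ with probability at least $0.95$.

**The third side.** For a key pivot, put $J_i=U(x^{i\to+})-U(x^{i\to-})$. The softmax gives $-$ probability at most $1/(1+e^{J_i})$, whereas $P_-\ge1/2$. So $\mathcal K_i\ge\frac12(J_i)_+-\log2$, which implies $(J_i-2)_+\le2\mathcal K_i$.

This side has at most $N\kappa$ flips in expectation. By Lemma C.2,

$$\mathbb E\big(U(x^1)-U(x(0,1))\big)_+\le2N\kappa+\frac{4\kappa}\eta\,\mathcal E\le o(m)+4c_1d.$$

For small $c_1$, it follows that $U(x(0,1))-U(x^0)\ge6c_0m$ with probability at least $0.9$.

**The test.** The pair $(x^0,x(0,1))$ can be sampled from $\sigma$ alone. Accept when the computed energy of the second string is strictly larger. For $\sigma=G(K)$, this happens with probability at least $0.9-o(1)$.

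For uniform $\sigma$, the clean string at $(0,0)$ is independent of the variables $u_g$. The clean string at $(0,1)$ is obtained from it by flipping the signal pivots with $u_g\in(1/2,3/4]$. This map is a measure-preserving involution. The noisy pair is therefore exchangeable, and the test accepts with probability at most $1/2+o(1)$. This contradicts the pseudorandomness of $G$. ∎

### C.8 Proof of Corollary 3.3

Any string reaches $(v,\dots,v)$ in at most $d$ noising moves. Summing the log-ratios along these moves computes $U_t(x)=\log\big[q_t(x)/q_t(v,\dots,v)\big]$ within $\pm1$ in polynomial size. The ratios $r^U$ are exactly those of $q_t$.

The noising chains started from $p$ and $q$ have the same forward rates. Their KL divergence on $[t_0,T]$ is therefore $\mathrm{KL}(p_{t_0}\|q_{t_0})\le\mathrm{KL}(p\|q)$. Computed in reverse time, the same divergence equals $\mathrm{KL}(p_T\|q_T)+\int\mathcal E_t(r^U)\,dt$. By Eq. (11), this is at least $c\,d/k^3$. ∎
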